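# A short proof that the reverse characterizer is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency sharpening (ES) algorithm for learning observable operator models (OOMs) rests on one theorem: among all characterizers of a given OOM, the reverse characterizer has the least mean squared error. The original proof derives a matrix formula for this characterizer and checks it against the Karush–Kuhn–Tucker (KKT) conditions of a quadratic program. This note gives a proof that needs neither the formula nor the program. A reverse state is the conditional expectation, given the future, of a function of the past. The difference of two equivalent characterizers is orthogonal to every function of the past. The theorem then follows by expanding a single square. The same observation shows that the reverse characterizer is well defined, and it extends the theorem to infinite futures.

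## 1 Introduction

An observable operator model (OOM) describes a stochastic symbol sequence through state vectors, which summarize what the past says about the future. A *characterizer* estimates the current state without bias from the next $k$ symbols. An OOM usually has many characterizers, and a learning algorithm must pick one.

Jaeger, Zhao, Kretzschmar, Oberstein, Popovici and Kolling [8, Proposition 15] showed that the choice with the least mean squared error consists of the states of an OOM for the time-reversed process. This is the main theorem of their chapter and the basis of their ES algorithm. We reprove it in full, including its uniqueness clause. The new argument has three advantages:

- It uses one rank observation and one conditional expectation. There are no multipliers, and neither the error nor the constraints have to be rewritten first.
- It works from the definition of a reverse OOM and needs no formula relating the reverse model to the forward one.
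- It gives the exact excess error of every competitor, and it does not depend on the future being finite.

The theorem concerns the error criterion of [8]. The connection between that criterion and the variance of the learnt operators is argued informally there, and we make no claim about it.

Section 2 supplies the definitions and Section 3 reviews earlier work. The complete optimality proof is in Section 4. Section 5 treats infinite futures. The supplementary propositions are proved in the appendices. No result of [8] is assumed.

## 2 OOMs, Their Reverses, and Characterizers

Picture two observers at time $0$. One has read the past, from left to right, and holds a forward state. The other has read the future, from right to left, and holds a reverse state. The second must guess the state of the first, and must be right on average whatever the past was. We now make this precise.

Let $(X_n)_{n\in\mathbb Z}$ be a stationary process over a finite alphabet $O$, and write $P(\bar a)$ for the probability of a word $\bar a\in O^*$. (Every one-sided stationary process has such a two-sided extension.) The *dimension* $m$ of the process is the rank of the matrix $(P(\bar a\bar b))_{\bar a,\bar b\in O^*}$, which we assume finite. As in the theorem of [8], all models have this minimal dimension. The row vector of ones is denoted by $\mathbf 1$.

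**Definition 1** *An* OOM *of the process is a triple $\mathcal A=(\mathbb R^m,(\tau_a)_{a\in O},w_0)$, with $m\times m$ matrices $\tau_a$, such that $\mathbf 1\sum_a\tau_a=\mathbf 1$ and, for all $\bar a\in O^*$,*
$$P(\bar a)=\mathbf 1\tau_{\bar a}w_0,\qquad\text{where }\tau_{a_1\dots a_n}=\tau_{a_n}\cdots\tau_{a_1}.$$
*A* reverse OOM *$\mathcal A^r=(\mathbb R^m,(\tau^r_a)_{a\in O},w^r_0)$ is defined in the same way, but with $\tau^r_{a_1\dots a_n}=\tau^r_{a_1}\cdots\tau^r_{a_n}$. The* states *of the two models are*
$$w_{\bar a}=\tau_{\bar a}w_0/P(\bar a),\qquad w^r_{\bar b}=\tau^r_{\bar b}w^r_0/P(\bar b).$$

Words of probability zero may be given arbitrary states of unit component sum. By definition,
$$P(\bar a\bar b)=(\mathbf 1\tau_{\bar b})(\tau_{\bar a}w_0)=(\mathbf 1\tau^r_{\bar a})(\tau^r_{\bar b}w^r_0).\tag{1}$$

**Definition 2** *A* characterizer *of $\mathcal A$ of length $k$ is a map $c:O^k\to\mathbb R^m$ with $\mathbf 1c(\bar b)=1$ for all $\bar b$, such that*
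$$\sum_{\bar b\in O^k}P(\bar a\bar b)\,c(\bar b)=P(\bar a)\,w_{\bar a}\qquad\text{for all }\bar a\in O^*.\tag{2}$$
*Characterizers of the same OOM are* equivalent. *A characterizer is a* reverse characterizer *if it has the form $\bar b\mapsto w^r_{\bar b}$ for some reverse OOM. The* error *of $c$ is*
$$\xi(c)=\sum_{\bar a,\bar b\in O^k}P(\bar a\bar b)\,\|w_{\bar a}-c(\bar b)\|^2.\tag{3}$$

We will read these sums as expectations. Put
$$A=X_{-k}\dots X_{-1},\qquad B=X_0\dots X_{k-1},$$
and let $I_{\bar a}$ be the indicator of the event that the symbols immediately before time $0$ spell $\bar a$. Then (2) and (3) become
$$E[I_{\bar a}\,c(B)]=P(\bar a)\,w_{\bar a},\qquad \xi(c)=E\|w_A-c(B)\|^2.\tag{4}$$
A *past variable* is a finite linear combination of the $I_{\bar a}$, with scalar or vector coefficients. An example is $w_A=\sum_{\bar a\in O^k}I_{\bar a}w_{\bar a}$.

## 3 History and Related Work

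The theorem appeared in [8], where its proof is credited to M. Zhao. An overview of the resulting algorithms is given in [7]. Thon and Jaeger [11] later restated the ES principle for more general sequential systems, again in matrix terms.

For comparison we outline the proof in [8, Appendix H]. Let $C^r$ be the matrix of the reverse characterizer and $C^r+G$ that of a competitor. Let $\pi$ have the rows $\mathbf 1\tau_{\bar b}$, for $\bar b\in O^k$, and let $D_p=\operatorname{diag}(P(\bar b))$. There are four steps:

1. Translate equivalence into the constraints $\mathbf 1G=0$ and $G\pi=0$.
2. Reduce the error to a weighted squared norm of $C^r+G$, minus a constant.
3. Use an explicit construction of the reverse OOM to write $C^rD_p$ as a square matrix times $\pi^\top$.
4. Exhibit multipliers that solve the KKT system.

Steps 1–3 bring the problem into the form of Aitken's generalized least squares theorem [1]. One can therefore replace step 4 by the textbook orthogonality argument for that theorem. This is the shortest conventional route we know, and it retains steps 1–3. The proof below dispenses with those three steps.

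Its ingredients have precedents. That an unbiased estimator is optimal when it is orthogonal to all unbiased estimators of zero is the classical criterion of Lehmann and Scheffé [9]; see also Barankin [3]. The same geometry governs least-norm solutions of conditional moment equations [4]. Forward states are conditional expectations of features of the future: this is the idea behind Jaeger's interpretable OOMs [6], and it is explicit in [5]. Proposition 1 below is that idea with time reversed. An $L^2$ geometry for OOMs is developed in [2]. What we add is the observation that Proposition 1 yields the required orthogonality directly. We know of no earlier proof of the theorem along these lines.

## 4 The ES Principle by Conditioning on the Future

A reverse state determines the probabilities of all pasts. In a model of minimal dimension, it can in turn be recovered linearly from those probabilities.

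**Proposition 1** *For every reverse OOM there is a past variable $H$, not depending on $k$, such that $w^r_B=E[H\mid B]$.*

*Proof.* The rows $\mathbf 1\tau^r_{\bar a}$ span the space of all row vectors, since otherwise (1) would give the matrix $(P(\bar a\bar b))$ a rank below $m$. Hence the identity matrix equals $\sum_{i=1}^m h_i\,\mathbf 1\tau^r_{\bar a_i}$ for some words $\bar a_i$ and column vectors $h_i$. Apply this to $w^r_{\bar b}$, where $P(\bar b)>0$, and use (1):
$$w^r_{\bar b}=\sum_i h_i\,\frac{P(\bar a_i\bar b)}{P(\bar b)}=E\Big[\sum_i h_iI_{\bar a_i}\,\Big|\,B=\bar b\Big].$$
Take $H=\sum_i h_iI_{\bar a_i}$. ∎

The main theorem follows.

**Proposition 2** *Let $r$ be a reverse characterizer of $\mathcal A$, and let $r+g$ be any characterizer of $\mathcal A$ of the same length $k$. Then*
$$\xi(r+g)=\xi(r)+\sum_{\bar b\in O^k}P(\bar b)\,\|g(\bar b)\|^2.\tag{5}$$
*Thus $g=0$ minimizes the error. It is the only minimizer if $P(\bar b)>0$ for all $\bar b\in O^k$.*

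*Proof.* By (4), $E[I_{\bar a}\,g(B)]=0$ for all $\bar a$. So $g(B)$ is orthogonal to every past variable, in particular to $w_A-H$. Since $r(B)=E[H\mid B]$,
$$E\big\langle w_A-r(B),\,g(B)\big\rangle=E\big\langle w_A-H,\,g(B)\big\rangle=0.\tag{6}$$
Expanding $E\|(w_A-r(B))-g(B)\|^2$ gives (5). ∎

This is Proposition 15 of [8]. The matrices $C^r$ and $G$ have the columns $r(\bar b)$ and $g(\bar b)$, and the quantity $\xi_G$ minimized there is $\xi(r+g)$. Every $G$ that is feasible in the program of [8, Eq. (57)] is covered. Indeed, $G\pi=0$ implies $\sum_{\bar b}P(\bar a\bar b)g(\bar b)=G\pi\tau_{\bar a}w_0=0$, so together with $\mathbf 1G=0$ it makes $r+g$ a characterizer of $\mathcal A$.

That reverse characterizers exist is a separate statement, made in Propositions 13 and 14 of [8]. Its main point, the invertibility of a change of coordinates, also follows from Proposition 1.

The *characterizing length* $k_0$ is the least $k$ for which $(P(\bar a\bar b))_{\bar a\in O^*,\,\bar b\in O^k}$ has rank $m$. The rank remains $m$ for larger $k$, because $P(\bar a\bar b)=\sum_{x\in O}P(\bar a\bar bx)$. If $\varrho$ is invertible and $\mathbf 1\varrho=\mathbf 1$, then $\varrho\mathcal A=(\mathbb R^m,(\varrho\tau_a\varrho^{-1})_{a\in O},\varrho w_0)$ satisfies Definition 1 and has the states $\varrho w_{\bar a}$. Reverse OOMs transform in the same way.

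**Proposition 3** *Let $\mathcal A$ be an OOM of the process and let $k\ge k_0$.*

1. *The process has a reverse OOM.*
2. *For any reverse OOM, the matrix $\varrho=\sum_{\bar b\in O^k}w^r_{\bar b}\,\mathbf 1\tau_{\bar b}$ is invertible and satisfies $\mathbf 1\varrho=\mathbf 1$. The map $\bar b\mapsto w^r_{\bar b}$ is a reverse characterizer of $\varrho\mathcal A$, and $\bar b\mapsto\varrho^{-1}w^r_{\bar b}$ is a reverse characterizer of $\mathcal A$.*

See Appendix A for the proof. The last map is the characterizer called $C^r_{\mathcal A}$ in [8].

A small example shows all the objects at work. Take the symmetric Markov chain on $\{-1,1\}$ with $E[X_{n+1}\mid X_n]=\lambda X_n$, where $0<\lambda<1$, and let $k=2$. Put $e(t)=\frac12(1+t,\,1-t)^\top$. The OOM with $\tau_a=e(a)\,e(\lambda a)^\top$ and $w_0=e(0)$ is its own reverse, and $\varrho\,e(t)=e(\lambda t)$. Its state, its reverse characterizer, and a past variable with $r(B)=E[H\mid B]$ are
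$$w_A=e(X_{-1}),\qquad r(B)=e(X_0/\lambda),\qquad H=e(X_{-1}/\lambda^2).$$
An equivalent characterizer is $c(B)=e(X_1/\lambda^2)$. The errors are $\xi(r)=(\lambda^{-2}-1)/2$ and $\xi(c)=(\lambda^{-4}-1)/2$. They differ by $E\|c(B)-r(B)\|^2=(\lambda^{-4}-\lambda^{-2})/2$, in agreement with (5).

## 5 From Finite to Infinite Futures

The suffix-tree version of ES runs the reverse OOM over the entire remaining string. In [8, Section 13] this is motivated by an infinite characterizer, under the assumption that the reverse states converge almost surely. That convergence is conjectured there for reverse ergodic processes. Conditional word probabilities are known to converge (see, e.g., [10, Theorem 1]), and Proposition 1 carries this over to states, with no need for ergodicity. The optimality proof carries over as well.

**Proposition 4** *Fix an OOM $\mathcal A$ and a reverse OOM of the process.*

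1. *The limit $R=\lim_{k\to\infty}w^r_{X_0\dots X_{k-1}}$ exists almost surely.*
2. *There is an invertible $\varrho$ with $\mathbf 1\varrho=\mathbf 1$ and $E[I_{\bar a}R]=P(\bar a)\,\varrho w_{\bar a}$ for all $\bar a$. In other words, $R$ is an infinite characterizer of $\varrho\mathcal A$.*
3. *Let $Y$ be a square-integrable function of $X_0,X_1,\dots$ with $E[I_{\bar a}Y]=E[I_{\bar a}R]$ for all $\bar a$. Then for every $\mathbb R^m$-valued past variable $Z$, in particular for $Z=\varrho w_A$,*
$$E\|Z-Y\|^2=E\|Z-R\|^2+E\|Y-R\|^2.$$

See Appendix B for the proof. Every finite-length characterizer of $\varrho\mathcal A$ is an admissible $Y$, so none of them estimates the state better than $R$ does.

## 6 Discussion

Equation (6) explains why time reversal enters the ES principle. One may add to a characterizer only noise that the past cannot predict. Reverse states are projections of past variables onto the future, so they are orthogonal to all such noise, and adding it can only increase the error.

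The argument concerns the true reverse model. The ES iteration substitutes an estimated one, and nothing here shows that the iteration converges.

## Appendix A: Proof of Proposition 3

*Part 1.* We use the transposition construction of [8], adjusted to allow zero entries in $w_0$. Put $\mu=\sum_a\tau_a$. Stationarity gives
$$\mathbf 1\tau_{\bar b}\,\mu w_0=\sum_aP(a\bar b)=P(\bar b)=\mathbf 1\tau_{\bar b}w_0\qquad(\bar b\in O^*).$$
By (1) and the definition of $m$, the rows $\mathbf 1\tau_{\bar b}$ span all row vectors. Hence $\mu w_0=w_0$.

Since $w_0\ne0$, there is an invertible $D$ with $\mathbf 1D=w_0^\top$. Put $\tau^r_a=D\tau_a^\top D^{-1}$ and $w_0^r=D\mathbf 1^\top$. Then
$$\mathbf 1\tau^r_{\bar a}w^r_0=w_0^\top\tau_{\bar a}^\top\mathbf 1^\top=P(\bar a),\qquad \mathbf 1\sum_a\tau_a^r=(\mu w_0)^\top D^{-1}=\mathbf 1.$$

*Part 2.* We have $\mathbf 1\varrho=\mathbf 1\mu^k=\mathbf 1$, and by (1),
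$$E[I_{\bar a}\,w^r_B]=\sum_{\bar b\in O^k}P(\bar a\bar b)\,w^r_{\bar b}=P(\bar a)\,\varrho w_{\bar a}.\tag{7}$$
Suppose $u\varrho=0$ for a row vector $u$. By (7), $uw^r_B$ is orthogonal to every past variable. Proposition 1 then gives
$$E\big[(uw^r_B)^2\big]=E\big[(uH)(uw^r_B)\big]=0.$$
So $u$ annihilates all $w^r_{\bar b}$ with $\bar b\in O^k$ and $P(\bar b)>0$. These vectors span $\mathbb R^m$, by (1) and $k\ge k_0$. Hence $u=0$, and $\varrho$ is invertible.

Now (7) says that $\bar b\mapsto w^r_{\bar b}$ characterizes $\varrho\mathcal A$. After multiplication by $\varrho^{-1}$, it says that the states $\varrho^{-1}w^r_{\bar b}$ of the reverse OOM $\varrho^{-1}\mathcal A^r$ characterize $\mathcal A$. ∎

## Appendix B: Proof of Proposition 4

*Part 1.* Lévy's upward theorem [12, Section 14.2] states that if $H$ is integrable and the σ-algebras $\mathcal F_k$ increase and generate $\mathcal F_\infty$, then $E[H\mid\mathcal F_k]\to E[H\mid\mathcal F_\infty]$ almost surely. Take $\mathcal F_k=\sigma(X_0,\dots,X_{k-1})$ and the bounded variable $H$ of Proposition 1. Then
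$$R_k:=w^r_{X_0\dots X_{k-1}}=E[H\mid\mathcal F_k]\;\longrightarrow\;R=E[H\mid\mathcal F_\infty].$$

*Part 2.* Write $\varrho_k$ for the matrix of Proposition 3. By (7) and bounded convergence, $P(\bar a)\varrho_kw_{\bar a}\to E[I_{\bar a}R]$. The states $w_{\bar a}$ with $P(\bar a)>0$ span $\mathbb R^m$ by (1). So $\varrho_k$ converges to a matrix $\varrho$, which satisfies both stated identities.

If $u\varrho=0$, then $uR$ is orthogonal to every past variable, and $E[(uR)^2]=E[(uH)(uR)]=0$. Consequently $uR_{k_0}=E[uR\mid\mathcal F_{k_0}]=0$ almost surely, and $u=0$ as in Appendix A.

*Part 3.* The difference $Y-R$ is $\mathcal F_\infty$-measurable and orthogonal to every past variable. Hence
$$E\langle Z-R,\,Y-R\rangle=E\langle Z-H,\,Y-R\rangle=0,$$
and expanding the square gives the claim. ∎
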